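# Sharp separation rates for kernel two-sample tests with exact kernels and random features

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral regularization gives kernel two-sample tests with optimal power against sufficiently smooth alternatives. For rougher alternatives the optimal separation rate has been unknown, and so has the number of random features needed to attain it. We determine both, up to constants, for bounded kernels under a source condition of any order $\theta>0$ and polynomial or exponential eigenvalue decay. Under polynomial decay the rate has three regimes. Two are new: they are polynomially faster than the best previous guarantee and polynomially slower than the classical testing rate. The rate $\Delta_n$ is attained by a regularized Hotelling test that damps observations of high leverage. The same test keeps this rate with order $\Delta_n^{-1/(2\theta)}$ random features, and no test can guarantee it with fewer.

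## 1 Introduction

Deciding whether two samples have the same distribution is a basic task in machine learning, with uses ranging from the detection of distribution shift to the evaluation of generative models. Kernel tests are popular because they apply on any domain that carries a kernel. The standard example is the maximum mean discrepancy (MMD) test (Gretton et al., 2012). It is insensitive to differences in directions of small variance. Whitening the features by a regularized covariance operator reduces this weakness (Harchaoui et al., 2007; Balasubramanian et al., 2021), but has two costs. The covariance must be estimated from the data, and inverting it takes $O(n^3)$ operations for $n$ observations. Random features (Rahimi and Recht, 2007) lower the second cost to $O(nM^2+M^3)$, where $M$ is the number of features.

The power of these tests is usually studied under a source condition of order $\theta$ and an eigenvalue decay $j^{-\beta}$, with separation measured in a squared distance equivalent to that of Hellinger. Hagrass et al. (2024) showed that the MMD test has separation rate $n^{-2\theta/(2\theta+1)}$. Their spectral regularized test attains the minimax rate $n^{-4\theta\beta/(4\theta\beta+1)}$ when $\theta>\frac12-\frac1{4\beta}$. Below this threshold their guarantee is $(\log n/n)^{2\theta}$, with no matching lower bound. They extend the optimal range when the eigenfunctions are uniformly bounded, and Li and Yuan (2026) prove optimality under a condition on the maximal marginal degrees of freedom. To our knowledge, the minimax rate without such additional conditions has remained open.

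Choi and Kim (2024) analyzed random features for the unregularized MMD test. Mukherjee and Sriperumbudur (2025) then showed that the spectral regularized test keeps its optimal rate with $M\gtrsim n^{2(\beta+1)/(4\theta\beta+1)}$ features. This condition was not known to be necessary.

**Contribution.** We find the minimax separation rate for all $\theta>0$, without logarithmic gaps. We also find the number of random features that is necessary and sufficient for it. Table 1 gives a comparison. The upper bound avoids operator-norm concentration of the empirical covariance, so it allows regularization parameters far below $1/n$. The lower bound uses one fixed kernel and holds for all tests.

**Table 1.** Results for bounded kernels with eigenvalue decay $j^{-\beta}$. Here $\theta_1=\frac{2\beta-1}{4\beta}$ and $\theta_2=\frac{\beta-1}{2\beta+1}$. The rates of earlier work are from Hagrass et al. (2024), and the feature count is from Mukherjee and Sriperumbudur (2025).

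| Quantity | Smoothness | Earlier work | Our work (sharp) |
|---|---|---|---|
| Separation | $\theta>\theta_1$ | $n^{-\frac{4\theta\beta}{4\theta\beta+1}}$ | the same |
| Separation | $\theta_2\le\theta\le\theta_1$ | $(\log n/n)^{2\theta}$ | $n^{-\frac{\theta(4\beta-1)}{\beta(2\theta+1)}}$ |
| Separation | $\theta<\theta_2$ | $(\log n/n)^{2\theta}$ | $n^{-\frac{\theta(2\beta+1)}{\theta(2\beta+1)+1}}$ |
| Features | $\theta>\theta_1$ | $n^{\frac{2\beta+2}{4\theta\beta+1}}$ | $n^{\frac{2\beta}{4\theta\beta+1}}$ |

Section 2 describes the problem and the test. Section 3 states and discusses the main results, and Section 4 treats unknown $\theta$ and $\beta$. All proofs are in the appendix.

**Notation.** For an element $h$ of a Hilbert space, $h\otimes h$ is the operator $\langle\cdot,h\rangle h$. The symbol $\preceq$ is the order on self-adjoint operators, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For a positive trace class operator $B$ we put $\mathcal N_B(\lambda)=\operatorname{tr}B(B+\lambda I)^{-1}$. Total variation distance is denoted by $\mathrm{TV}$. The relations $\lesssim$ and $\simeq$ hide constants that do not depend on $n$ or $M$.

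## 2 Setup

Let $P,Q$ be distributions on a measurable space $\mathcal X$. We observe independent variables $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with $n\ge4$. Define
$$
R=\frac{P+Q}{2},\qquad u=\frac{dP}{dR}-1,\qquad \Delta(P,Q)=\|u\|^2_{L^2(R)} .
$$
Then $dP=(1+u)dR$, $dQ=(1-u)dR$, $|u|\le1$ and $\int u\,dR=0$. The separation $\Delta(P,Q)$ is within a factor two of the squared Hellinger distance. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$.

### 2.1 Kernels, random features and induced operators

Let $K(x,y)=\langle\Phi_\infty(x),\Phi_\infty(y)\rangle$, where $\Phi_\infty$ is a bounded measurable map into a separable Hilbert space $\mathcal H_\infty$. Random features are available when
$$
K(x,y)=\int\varphi(x,\omega)^\top\varphi(y,\omega)\,d\pi(\omega),\qquad \varphi(x,\omega)\in\mathbb R^p, \tag{2.1}
$$
for a probability measure $\pi$. We then draw $\omega_1,\dots,\omega_M$ independently from $\pi$, independently of the data, and set
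$$
\Phi_M(x)=M^{-1/2}\big(\varphi(x,\omega_1),\dots,\varphi(x,\omega_M)\big)\in\mathcal H_M=\mathbb R^{pM}.
$$
We allow blocks of $p$ features as in Nguyen and Mücke (2025). For example, random Fourier features have $\varphi(x,\omega)=(\cos\omega^\top x,\sin\omega^\top x)$. The value $M=\infty$ always refers to the exact kernel.

For $M\in\mathbb N\cup\{\infty\}$, the centered embedding $\mathcal I_M:\mathcal H_M\to L^2(R)$, the covariance operator and the integral operator are
$$
\mathcal I_Mw=\Big\langle w,\Phi_M(\cdot)-\int\Phi_M\,dR\Big\rangle,\qquad \Sigma_M=\mathcal I_M^*\mathcal I_M,\qquad \mathcal T_M=\mathcal I_M\mathcal I_M^* .
$$
The last two are trace class and have the same nonzero eigenvalues. We write $\mathcal T=\mathcal T_\infty$ and $\mathcal N=\mathcal N_{\mathcal T}$, and denote the eigenvalues of $\mathcal T$ by $\mu_1\ge\mu_2\ge\dots$. These objects depend on the unknown distribution $R$.

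### 2.2 The leverage-damped test

Let $m=\lfloor n/2\rfloor$ and $D_i=\Phi_M(X_i)-\Phi_M(Y_i)$. For $\lambda>0$, use the second half of the differences to define
$$
A=\sum_{i=m+1}^{2m}D_i\otimes D_i+m\lambda I,\qquad g(d)=\langle d,A^{-1}d\rangle,\qquad \psi(d)=\frac{A^{-1/2}d}{1+g(d)} .
$$
The map $\psi$ whitens a difference and damps it when its leverage $g$ is large. Related leverage weights appear in regression (Forster and Warmuth, 2002). From the first half we compute
$$
U=\sum_{1\le i\ne j\le m}\langle\psi(D_i),\psi(D_j)\rangle,\qquad V^2=\sum_{1\le i\ne j\le m}\langle\psi(D_i),\psi(D_j)\rangle^2 .
$$
The test rejects if
$$
U>z_\alpha V,\qquad z_\alpha=4\log(e/\alpha). \tag{2.2}
$$
For fixed $p$, this takes $O(nM^2+M^3)$ operations once the features are evaluated. For $M=\infty$ it can be computed from the kernel matrix in $O(n^3)$ operations.

## 3 Main Results

### 3.1 Assumptions and main results

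**Assumption 3.1 (Kernel).** We have $K(x,x)\le1$ for all $x$. If $M<\infty$, then (2.1) holds with $\|\varphi(x,\omega)\|\le1$ for all $x,\omega$.

Any other uniform bound can be reduced to this one by rescaling.

**Assumption 3.2 (Source condition).** For given $\theta,L>0$, we have $u=\mathcal T^\theta u_0$ with $\|u_0\|_{L^2(R)}\le L$.

A smaller $\theta$ lets more of the difference between $P$ and $Q$ lie in directions of small variance.

**Assumption 3.3 (Eigenvalue decay).** We have $\mu_j\le\sigma_j$ for all $j$. For a given $c_0>0$, the envelope is either

- **(P)** $\sigma_j=c_0j^{-\beta}$ with $\beta>1$, or
- **(E)** $\sigma_j=c_0e^{-\beta j}$ with $\beta>0$.

Let $\mathcal P(t)$ be the set of pairs $(P,Q)$ that satisfy Assumptions 3.2 and 3.3 and have $\Delta(P,Q)\ge t$. With $\theta_1,\theta_2$ as in Table 1, we define a rate $\Delta_n$ and a regularization level $\lambda_n$ as follows.

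| Case | Smoothness | $\Delta_n$ | $\lambda_n$ |
|---|---|---|---|
| P1 | $\theta\ge\theta_1$ | $n^{-\frac{4\theta\beta}{4\theta\beta+1}}$ | $n^{-\frac{2\beta}{4\theta\beta+1}}$ |
| P2 | $\theta_2\le\theta<\theta_1$ | $n^{-\frac{\theta(4\beta-1)}{\beta(2\theta+1)}}$ | $n^{-1}$ |
| P3 | $\theta<\theta_2$ | $n^{-\frac{\theta(2\beta+1)}{\theta(2\beta+1)+1}}$ | $n^{-\frac{\beta}{\theta(2\beta+1)+1}}$ |
| E1 | $\theta\ge1/2$ | $\sqrt{\log n}/n$ | $\Delta_n^{1/(2\theta)}$ |
| E2 | $\theta<1/2$ | $(\log n)/n$ | $\Delta_n^{1/(2\theta)}$ |

The analysis of the test compares two quantities. For a fresh difference $D$, and conditionally on the features and on $A$, put
$$
\xi=\|\mathbb E_D\psi(D)\|^2\quad\text{(signal)},\qquad \nu=\|\mathbb E_D\,\psi(D)\otimes\psi(D)\|_{HS}\quad\text{(noise)}. \tag{3.1}
$$
The test has high power when $m\xi$ is large compared with $z_\alpha\nu$. We bound the signal from below with a single approximation of $u$ in the feature space. We bound the noise from above by exchangeability. This gives our first result.

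**Theorem 3.4 (Upper bound).** Let Assumption 3.1 hold, let $\alpha,\delta\in(0,1)$, $M\in\mathbb N\cup\{\infty\}$ and $\lambda\in[48\lambda_n,96\lambda_n]$. The test (2.2) has level $\alpha$. It rejects with probability at least $1-\delta$ at every pair in
$$
\mathcal P\Big(\bar C\big(\log(e/\alpha)\,\Delta_n+M^{-2\theta}\big)\Big),
$$
where $\bar C$ depends only on $\theta,\beta,L,c_0,\delta$.

Neither $\Delta_n$ nor $M^{-2\theta}$ can be improved.

**Theorem 3.5 (Lower bounds).** Let $\alpha,\delta\in(0,1)$ with $\alpha+\delta<1$. There are $c>0$ and $n_0$, depending only on $\theta,\beta,L,c_0,\alpha,\delta$, such that the following hold.

a) Let $\mathcal X$ be the unit ball of $\ell^2$ and $K(x,y)=\langle x,y\rangle$. For $n\ge n_0$, every test of level $\alpha$ has power less than $1-\delta$ at some pair in $\mathcal P(c\Delta_n)$.

b) There is a kernel with scalar features satisfying Assumption 3.1 for which the following holds for all $n$ and all finite $M$. Every test of level $\alpha$ that sees only $\omega_1,\dots,\omega_M$ and the vectors $\Phi_M(X_i),\Phi_M(Y_i)$ has power less than $1-\delta$ at some pair in $\mathcal P(cM^{-2\theta})$.

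Combining the two theorems gives the following.

**Corollary 3.6.** Fix $\alpha+\delta<1$. In the worst case over bounded kernels, the minimax separation is of order $\Delta_n$. To guarantee this rate for all bounded feature representations, $M\simeq\Delta_n^{-1/(2\theta)}$ random features are necessary and sufficient.

**Discussion.**

- In cases P2 and P3, the exponent of $\Delta_n$ lies strictly between $2\theta$ and $4\theta\beta/(4\theta\beta+1)$. For $\beta=2$ and $\theta=1/4$, the earlier guarantee is about $n^{-1/2}$, the classical rate is $n^{-2/3}$, and the minimax rate is $n^{-7/12}$. In case E2 we improve the guarantee $(\log n/n)^{2\theta}$ of Hagrass et al. (2024) to the sharp rate $(\log n)/n$.

- The new regimes are the price of not knowing the covariance. If it is known, the classical rate is attainable for all $\theta$ (Remark A.2). There is a similar gap between identity and closeness testing for discrete distributions (Chan et al., 2014; Diakonikolas and Kane, 2016).

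- Our lower bound places the signal in one direction of small variance among many directions of larger variance. This idea comes from linear regression with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Here the source condition limits how small that variance may be, which leads to the new exponents.

- In case P1 we reduce the number of features by the factor $n^{2/(4\theta\beta+1)}$, the order of the effective dimension. The necessary number decreases with smoothness. Under (P) it is sublinear in $n$ exactly when $\theta>\theta_1$.

- Optimality is meant in the worst case under Assumptions 3.1–3.3. A particular kernel may admit a faster rate or need fewer features. Under (P), the lower bound persists if one requires $\mu_j\simeq j^{-\beta}$ (Remark A.5).

## 4 Application to Adaptive Testing

The level $\lambda_n$ depends on $\theta$ and on the eigenvalue decay, which are usually unknown. Because Theorem 3.4 depends only logarithmically on $\alpha$, a union of tests removes this dependence at little cost. Let
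$$
\Lambda=\{2^{-j}:j\in\mathbb N,\ 1\le j\le(\log n)^2\}.
$$
Run (2.2) at level $\alpha/|\Lambda|$ for each $\lambda\in\Lambda$, and reject if any of these tests rejects.

**Corollary 4.1.** Under Assumption 3.1 this test has level $\alpha$. In each of the five cases, and for all sufficiently large $n$, it has power at least $1-\delta$ on
$$
\mathcal P\big(C(\Delta_n\log\log n+M^{-2\theta})\big),
$$
with $C$ independent of $n$ and $M$.

## 5 Conclusion

We have determined the statistical limit of kernel two-sample testing under source and eigenvalue conditions, together with its cost in random features.

- **All smoothness levels.** The minimax separation is $\Delta_n$ for every $\theta>0$, with two new regimes under polynomial decay.
- **Feature complexity.** Using $M$ random features adds $M^{-2\theta}$ to the separation, and this term is unavoidable.
- **Adaptation.** One test attains all these rates up to a factor $\log\log n$.

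We leave open the exact rate for very rough alternatives when the eigenfunctions are uniformly bounded, and the exact price of adaptation.

## A Appendix

Appendix I proves the main results. It uses the technical inequalities of Appendix II and the deviation bounds of Appendix III. Norms of functions on $\mathcal X$ are taken in $L^2(R)$.

### A.1 Appendix I

We begin with a power guarantee that holds for any spectrum.

**Proposition A.1.** Let Assumptions 3.1 and 3.2 hold. Put $\Delta=\Delta(P,Q)>0$ and $\tau=(\Delta/(256L^2))^{1/(2\theta)}$. There is $C_\delta$, depending only on $\delta$, such that (2.2) rejects with probability at least $1-\delta$ if all of the following hold:

1. $n\Delta\ge C_\delta z_\alpha(1+\lambda/\tau)\sqrt{\mathcal N(\lambda)}$;
2. $n\lambda\ge48$ or $n\Delta\ge C_\delta\,\mathcal N(\lambda)$;
3. $M\tau\ge C_\delta$.

*Proof.* We exclude five events, each of probability at most $\delta/5$ when $C_\delta$ is large enough. Note that $m\ge n/3$.

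*Step 1: approximation of $u$.* Let $w\in\mathcal H_M$ and $f=\mathcal I_Mw$ be given by Proposition A.6. By condition 3, the event
$$
E=\{\|f-u\|\le\sqrt\Delta/8\}
$$
has probability at least $1-\delta/5$. It depends only on the features.

*Step 2: loss caused by damping.* For a function $h$ on $\mathcal X$, write $\tilde h(x,y)=h(x)-h(y)$. If $h$ is centered, then $\int\tilde h^2\,dR^{\otimes2}=2\|h\|^2$. Define
$$
W(x,y)=\frac1{1+g(\Phi_M(x)-\Phi_M(y))},\qquad \ell=\int\tilde u^2(1-W)\,dR^{\otimes2}.
$$
The function $W$ is symmetric and takes values in $(0,1]$. The density of $P\otimes Q$ with respect to $R^{\otimes2}$ splits into a symmetric and an antisymmetric part:
$$
(1+u(x))(1-u(y))=\big(1-u(x)u(y)\big)+\tilde u(x,y). \tag{A.1}
$$

If $n\lambda\ge48$, then $1-W\le4/(m\lambda)\le1/4$, so $\ell\le\Delta/2$.

Otherwise, $|u|\le1$ gives $\tilde u(x,y)^2\le2(1-u(x)u(y))$. By (A.1) and the symmetry of $W$,
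$$
\ell\le2\int(1-W)\,d(P\otimes Q)=2\,\mathbb E_D\frac{g(D)}{1+g(D)} .
$$
Proposition A.7 yields $\mathbb E\ell\le8\mathcal N(\lambda)/m$. By condition 2 and Markov's inequality, $\ell\le\Delta/2$ with probability at least $1-\delta/5$.

*Step 3: the signal.* We have $\langle w,\Phi_M(x)-\Phi_M(y)\rangle=\tilde f(x,y)$, and $\tilde fW$ is antisymmetric. On $E\cap\{\ell\le\Delta/2\}$, (A.1) and the Cauchy–Schwarz inequality give
$$
\langle A^{1/2}w,\mathbb E_D\psi(D)\rangle=\int\tilde f\,\tilde u\,W\,dR^{\otimes2}\ge2\Delta-\ell-2\|f-u\|\,\|u\|\ge\Delta .
$$
Hence $\xi\ge\Delta^2/\langle w,Aw\rangle$ on this event. By (A.5) below, the expectation of $\langle w,Aw\rangle$ given the features is at most $m(4\|f\|^2+\lambda\|w\|^2)$. On $E$ we have $4\|f\|^2\le6\Delta$, so Proposition A.6 gives
$$
\mathbb E\big[\langle w,Aw\rangle\mathbf 1_E\big]\le m\Delta(6+\lambda/\tau).
$$
After excluding a third event of probability at most $\delta/5$, we obtain
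$$
m\xi\ge\frac{\delta\Delta}{5(6+\lambda/\tau)} .
$$

*Step 4: the noise.* By Proposition A.7 and Markov's inequality, $\nu\le\sqrt{20\mathcal N(\lambda)/\delta}\,/m$ with probability at least $1-\delta/5$.

*Step 5: rejection.* Outside these four exceptional events, condition 1 gives
$$
\frac{z_\alpha\nu}{m\xi}\le\frac{5\sqrt{20}\,z_\alpha(6+\lambda/\tau)\sqrt{\mathcal N(\lambda)}}{\delta^{3/2}m\Delta}\le\frac\delta{170}.
$$
The four events depend only on the features and on $A$. Given these, Proposition A.10 bounds the probability of acceptance by $\delta/5$. ∎

**Remark A.2.** Suppose that $M=\infty$ and that $\Sigma_\infty$ is known. Replace $A$ by $m(\Sigma_\infty+\lambda I)$ and omit the damping. Then $\ell=0$ and $\langle w,Aw\rangle\le m\Delta(1+\lambda/\tau)$, while (A.5) gives $\nu\le4\sqrt{\mathcal N(\lambda)}/m$. The proof therefore works without condition 2. Under (P), the choice $\lambda=n^{-2\beta/(4\theta\beta+1)}$ gives the rate $n^{-4\theta\beta/(4\theta\beta+1)}$ for every $\theta>0$.

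**Proof of Theorem 3.4.** The level is given by Proposition A.9. For the power, put $\tau_n=\Delta_n^{1/(2\theta)}$. For a pair in the stated class, the number $\tau$ of Proposition A.1 satisfies
$$
\tau\ge\Big(\frac{\bar C}{256L^2}\Big)^{1/(2\theta)}\max\{\tau_n,1/M\}.
$$
For large $\bar C$, this gives condition 3 and $\tau\ge\tau_n$.

Under (P) we have
$$
\mathcal N(\lambda)\le\int_0^\infty\frac{c_0\,dt}{c_0+\lambda t^\beta}\lesssim N_n,\qquad N_n:=\lambda_n^{-1/\beta}.
$$
Substituting the definitions shows that, in all three cases,
$$
\tau_n\le\lambda_n,\qquad n\Delta_n=\frac{\lambda_n}{\tau_n}\sqrt{N_n}. \tag{A.2}
$$
Moreover,
$$
\begin{aligned}
&\text{P1:}&&\lambda_n=\tau_n\ge1/n,\\
&\text{P2:}&&\lambda_n=1/n,\quad n\Delta_n\le N_n\le n,\\
&\text{P3:}&&\lambda_n\le1/n,\quad n\Delta_n=N_n\le n.
\end{aligned} \tag{A.3}
$$
For large $\bar C$, condition 1 follows from (A.2). By (A.3), the first alternative of condition 2 holds in P1 and P2, and the second holds in P3.

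Under (E) we have $\lambda/\tau\le96$ and $\mathcal N(\lambda)\le\sum_j\min\{1,\sigma_j/\lambda\}\lesssim\log n$. This gives condition 1. In E1 we have $\lambda_n\ge\Delta_n\ge1/n$, and in E2 we have $n\Delta_n=\log n$. So condition 2 holds as well. ∎

**Proof of Corollary 4.1.** The level follows from Proposition A.9 and a union bound. For large $n$, the grid $\Lambda$ meets $[48\lambda_n,96\lambda_n]$. Apply Theorem 3.4 at such a grid point, and use $\log(e|\Lambda|/\alpha)\lesssim\log\log n$. ∎

We turn to the lower bounds. Fix $\varepsilon\in(0,1)$ and put $c_\varepsilon=\varepsilon^2/32$. Call a family $(P_v,Q_v)$, indexed by a random $v$, *$\varepsilon$-hidden* if there is a distribution $R_0$ with
$$
\mathrm{TV}\big(\mathbb E_v[P_v^{\otimes n}\otimes Q_v^{\otimes n}],\,R_0^{\otimes2n}\big)\le\varepsilon .
$$
Every test of level $\alpha$ has power at most $\alpha+\varepsilon$ at some member of such a family. We will use the standard inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

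The next two propositions concern the linear kernel on the unit ball of $\ell^2$. We identify $\mathbb R^N$ with the first $N$ coordinates. If $R$ is symmetric, then $\Sigma_\infty=\int x\otimes x\,dR$, and
$$
u=\langle w,\cdot\rangle\ \ R\text{-a.s.},\quad \Sigma_\infty w=\tau w\qquad\Longrightarrow\qquad \mathcal Tu=\tau u. \tag{A.4}
$$
In this situation Assumption 3.2 holds as soon as $\Delta(P,Q)\le L^2\tau^{2\theta}$.

The first construction is the usual sign perturbation (Paninski, 2008).

**Proposition A.3.** Let $N\in\mathbb N$, $0<\tau\le1/N$ and $0<\Delta\le\min\{1,c_\varepsilon\sqrt N/n\}$. There is an $\varepsilon$-hidden family whose members have separation $\Delta$ and satisfy $\mathcal Tu=\tau u$, $\operatorname{rank}\mathcal T\le N$ and $\|\mathcal T\|=\tau$.

*Proof.* Let $R_0$ be uniform on the $2N$ points $\pm\sqrt{N\tau}\,e_j$, and let $v$ be uniform on $\{-1,1\}^N$. Put $u_v(\pm\sqrt{N\tau}\,e_j)=\pm\sqrt\Delta\,v_j$, and define $dP_v=(1+u_v)dR_0$ and $dQ_v=(1-u_v)dR_0$. The covariance is $\tau I_N$ and $u_v$ is linear, so (A.4) applies. With an independent copy $v'$,
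$$
1+\chi^2=\mathbb E\Big(1+\frac{\Delta\langle v,v'\rangle}N\Big)^{2n}\le\mathbb E\,e^{2n\Delta\langle v,v'\rangle/N}\le e^{2n^2\Delta^2/N}\le e^{2c_\varepsilon^2}.
$$
Thus $\mathrm{TV}\le\varepsilon$. ∎

The second construction yields the new regimes. In it, the pooled distribution $R$ also depends on $v$.

**Proposition A.4.** Let $8\le N\le n$ be an integer, and let $\lambda,\tau,\Delta>0$ satisfy
$$
3\tau\le\lambda\le\frac{c_\varepsilon}n,\qquad 9n\Delta\le c_\varepsilon\min\Big\{N,\frac\lambda\tau\sqrt N\Big\}.
$$
There is an $\varepsilon$-hidden family whose members have separation $\Delta$ and satisfy $\mathcal Tu=\tau u$, $\operatorname{rank}\mathcal T\le N$ and $\|\mathcal T\|\le2\lambda$.

*Proof.* Define positive numbers $q,r,a,b$ by
$$
q=\frac{c_\varepsilon N}n,\qquad r^2=\frac{N\lambda}q,\qquad a^2=\frac{3\Delta}q,\qquad b^2=\frac{3\tau}{N\lambda}.
$$
The hypotheses give $q,r,a\le1$, $Nb^2\le1$ and $a^2Nb^2\le N^{-1/2}$.

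*Construction.* Let $\gamma$ be the uniform distribution on $S^{N-1}$, and let $f_N$ be the density of one coordinate under $\gamma$. For $v\in S^{N-1}$, define a density with respect to $\gamma$ by
$$
p_v(x)=\frac{\mathbf 1\{|t|\le b\}}{2bf_N(t)}\Big(1+\frac{at}b\Big),\qquad t=\langle v,x\rangle .
$$
Under $P_v$, an observation equals $0$ with probability $1-q$. Otherwise it equals $rx$ with $x\sim p_v\,d\gamma$. Put $Q_v=P_{-v}$, and define $R_0$ in the same way with $x\sim\gamma$. We draw $v\sim\gamma$.

*Spectrum and separation.* The pooled distribution $R_v$ is symmetric and invariant under orthogonal maps fixing $v$. Given a nonzero observation from $R_v$, the variable $t$ is uniform on $[-b,b]$. Therefore $v$ is an eigenvector of the covariance with eigenvalue $qr^2b^2/3=\tau$. The other $N-1$ nonzero eigenvalues are equal, and are at most $qr^2/(N-1)\le2\lambda$.

On the support of $R_v$, including the origin, we have $u(y)=a\langle v,y\rangle/(rb)$. Hence $\|u\|^2=qa^2/3=\Delta$, and (A.4) applies.

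*Indistinguishability.* The set of indices of the nonzero observations has the same law under the null and under every alternative. Condition on this set, and let $k$ be its size. Since $p_{-v}(x)=p_v(-x)$, the conditional divergence satisfies
$$
1+\chi^2=\mathbb E_{v,v'}\Big(\int p_vp_{v'}\,d\gamma\Big)^k .
$$
For $k\le N/16$, Proposition A.8 gives $\chi^2\le e^{8k/N}-1\le16k/N$. The conditional total variation distance is thus at most $4\sqrt{k/N}$, a bound that is trivially true for $k>N/16$ as well. As $\mathbb Ek=2nq$, Jensen's inequality gives
$$
\mathrm{TV}\le4\sqrt{2nq/N}=\varepsilon. \qquad ∎
$$

**Proof of Theorem 3.5.** Take $\varepsilon=(1-\alpha-\delta)/2$, so that $\alpha+\varepsilon<1-\delta$.

a) Put $c_1=\min\{c_\varepsilon,c_0/2\}$ and $\Delta=c\Delta_n$. We choose the remaining parameters as follows.

| Case | Proposition | $N$ | $\lambda$ | $\tau$ |
|---|---|---|---|---|
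| P1 | A.3 | $\lfloor N_n\rfloor$ | – | $c_1\tau_n$ |
| P2, P3 | A.4 | $\lfloor N_n\rfloor$ | $c_1\lambda_n$ | $c_1\tau_n/3$ |
| E1 | A.3 | $\lfloor\beta^{-1}\log(1/\tau_n)\rfloor$ | – | $c_1\tau_n$ |
| E2 | A.4 | $\lfloor\beta^{-1}\log n\rfloor$ | $c_1/n$ | $c_1\tau_n/3$ |

We check the hypotheses for small $c$ and large $n$.

- In P1, we have $N\tau\le N_n^{1-\beta}\le1$ and $n\Delta_n=\sqrt{N_n}$.
- In P2 and P3, the hypotheses follow from (A.2) and (A.3).
- In E1, we have $N\simeq\log n$ and $N\tau\to0$.
- In E2, we have $N\simeq\log n=n\Delta_n$. Since $\theta<1/2$, the ratio $\lambda/\tau$ grows polynomially in $n$.

In every case $\mathcal T$ has rank at most $N$ and norm at most $\sigma_N$, so Assumption 3.3 holds. If $c\le L^2(c_1/3)^{2\theta}$, then $\Delta\le L^2\tau^{2\theta}$, so Assumption 3.2 holds. We have thus found an $\varepsilon$-hidden family inside $\mathcal P(c\Delta_n)$.

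b) Let $\mathcal X=\{-1,1\}^{\mathbb N}$ and let $R$ be uniform on it. Choose $c_2\in(0,1]$ so that the numbers $\pi_j=c_2\sigma_j$, $j\ge1$, have sum at most one. With probability $\pi_j$ the feature is $\varphi(x,j)=x_j$. With the remaining probability it is the constant $1$. These are random Fourier features on the group $\mathcal X$.

The nonzero eigenvalues of $\mathcal T$ are the $\pi_j$, with eigenfunctions $x_j$. Let $j$ be the first index with $M\pi_j\le\varepsilon$. Ratios of consecutive $\pi_j$ are bounded, so $\pi_j\gtrsim1/M$. Put
$$
u(x)=\min\{1,L\}\,\pi_j^\theta x_j,\qquad dP=(1+u)dR,\qquad dQ=(1-u)dR .
$$
This pair belongs to $\mathcal P(cM^{-2\theta})$ for small $c$. With probability at least $1-\varepsilon$, the index $j$ is not drawn. The observed vectors then have the same conditional law under $(P,Q)$ as under $(R,R)$. So the power is at most $\alpha+\varepsilon$. ∎

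**Remark A.5.** Under (P), replace each observation $x$ in part a) by $(x/\sqrt2,\zeta)$. Here $\zeta$ is independent of $x$ and has independent symmetric coordinates $\pm\sqrt{c'j^{-\beta}}$, with $c'$ small. This leaves the separation and the total variation distance unchanged. It halves the former eigenvalues and adds the eigenvalues $c'j^{-\beta}$. After decreasing $c_1$ and $c$, the lower bound therefore holds for pairs with $\mu_j\simeq j^{-\beta}$.

### A.2 Appendix II

The first proposition moves a spectrally filtered target into the feature space through the adjoint embedding, as is done in random feature regression (Rudi and Rosasco, 2017; Nguyen and Mücke, 2025). We need only constant relative accuracy, so the Monte Carlo argument of Rahimi and Recht (2008) suffices.

**Proposition A.6.** Let Assumptions 3.1 and 3.2 hold, with $\Delta$ and $\tau$ as in Proposition A.1. There is $w\in\mathcal H_M$, depending on the features but not on the samples, such that
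$$
\mathbb E\|w\|^2\le\frac\Delta\tau,\qquad \mathbb P\Big(\|\mathcal I_Mw-u\|>\frac{\sqrt\Delta}8\Big)\le\frac{256}{M\tau}.
$$

*Proof.* Let $h=\phi(\mathcal T)u$, where $\phi(t)=1/t$ for $t\ge\tau$ and $\phi(t)=0$ otherwise. Then
$$
\|\mathcal Th-u\|\le L\tau^\theta=\frac{\sqrt\Delta}{16},\qquad \langle h,\mathcal Th\rangle\le\frac\Delta\tau .
$$
Put $w=\mathcal I_M^*h$, so that $\mathcal I_Mw=\mathcal T_Mh$ and $\|w\|^2=\langle h,\mathcal T_Mh\rangle$. This settles the case $M=\infty$.

For finite $M$, the operator $\mathcal T_M$ is the average of $M$ independent copies of $\mathcal T_\omega=\sum_{i=1}^p\bar\varphi_i\otimes\bar\varphi_i$. Here $\bar\varphi_i$ is the $i$-th coordinate of $\varphi(\cdot,\omega)$, centered under $R$. We have $\mathbb E\mathcal T_\omega=\mathcal T$, which gives the first claim. Also $\operatorname{tr}\mathcal T_\omega\le1$, so $\mathcal T_\omega^2\preceq\mathcal T_\omega$. Therefore
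$$
\mathbb E\|\mathcal T_Mh-\mathcal Th\|^2\le\frac{\mathbb E\|\mathcal T_\omega h\|^2}M\le\frac{\langle h,\mathcal Th\rangle}M\le\frac\Delta{M\tau}.
$$
Markov's inequality at the level $\Delta/256$ gives the second claim. ∎

The next proposition holds for every $\lambda>0$. Its first inequality is a standard leave-one-out argument (see Mourtada and Rosasco, 2022). The second leaves out two observations.

**Proposition A.7.** Under Assumption 3.1, for a fresh difference $D$,
$$
\mathbb E\frac{g(D)}{1+g(D)}\le\frac{4\mathcal N(\lambda)}m,\qquad \mathbb E\nu^2\le\frac{4\mathcal N(\lambda)}{m^2}.
$$

*Proof.* Condition on the features. Let $\Gamma=\mathbb ED\otimes D$ and $d=\mathbb ED$, and let $C_P,C_Q$ be the covariances of $\Phi_M$ under $P,Q$. Then $\Gamma=C_P+C_Q+d\otimes d$ and $\Sigma_M=\frac12(C_P+C_Q)+\frac14d\otimes d$. Hence
$$
\Gamma\preceq4\Sigma_M . \tag{A.5}
$$
The map $B\mapsto\mathcal N_B(\lambda)$ is monotone and concave, and $\mathcal N_{tB}\le t\mathcal N_B$ for $t\ge1$. Averaging over the features thus gives
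$$
\mathbb E\mathcal N_\Gamma(\lambda)\le4\,\mathbb E\mathcal N_{\mathcal T_M}(\lambda)\le4\mathcal N(\lambda).
$$
It remains to prove the claims conditionally, with $\mathcal N_\Gamma$ in place of $4\mathcal N$.

For $k\ge m$ independent copies $Z_1,\dots,Z_k$ of $D$, define the matrix
$$
H_{ij}=\Big\langle Z_i,\Big(\sum_{l=1}^kZ_l\otimes Z_l+m\lambda I\Big)^{-1}Z_j\Big\rangle .
$$
It equals $G(G+m\lambda I)^{-1}$, where $G$ is the Gram matrix of the $Z_i$. So $0\preceq H\preceq I$, and concavity gives
$$
\mathbb E\operatorname{tr}H^2\le\mathbb E\operatorname{tr}H\le\mathcal N_{k\Gamma}(m\lambda)\le\frac km\,\mathcal N_\Gamma(\lambda). \tag{A.6}
$$

Take $k=m+1$, and let the last $m$ vectors define $A$. The Sherman–Morrison formula gives $H_{11}=g(Z_1)/(1+g(Z_1))$. Exchangeability and (A.6) prove the first claim.

Now take $k=m+2$, again with the last $m$ vectors defining $A$. Let $B$ be the $2\times2$ matrix with entries $B_{ij}=\langle Z_i,A^{-1}Z_j\rangle$. By the Woodbury identity, the upper left block of $H$ is $I-(I+B)^{-1}$. Consequently
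$$
|H_{12}|=\frac{|B_{12}|}{(1+B_{11})(1+B_{22})-B_{12}^2}\ge|\langle\psi(Z_1),\psi(Z_2)\rangle| .
$$
The conditional second moment of the right side, given $A$, is $\nu^2$. By exchangeability and (A.6),
$$
\mathbb E\nu^2\le\mathbb EH_{12}^2\le\frac{\mathbb E\operatorname{tr}H^2}{k(k-1)}\le\frac{\mathcal N_\Gamma(\lambda)}{m(m+1)}. \qquad ∎
$$

**Proposition A.8.** Let $N\ge8$, $0<a\le1$, $0<Nb^2\le1$ and $a^2Nb^2\le N^{-1/2}$. Define $p_v$ as in the proof of Proposition A.4. For independent $v,v'\sim\gamma$ and every integer $0\le k\le N/16$,
$$
\mathbb E\Big(\int p_vp_{v'}\,d\gamma\Big)^k\le e^{8k/N}.
$$

*Proof.* We have $f_N(t)=\kappa_N(1-t^2)^{(N-3)/2}$. The normalizing constants $\kappa_N$ increase with $N$ and satisfy $\kappa_N\kappa_{N-1}=(N-2)/(2\pi)$.

Put $\rho=\langle v,v'\rangle$. For $x\sim\gamma$, the pair $(\langle v,x\rangle,\langle v',x\rangle)$ has density
$$
F_\rho(s,t)=\frac{\kappa_N\kappa_{N-1}}{\sqrt{1-\rho^2}}\Big(1-\frac{s^2-2\rho st+t^2}{1-\rho^2}\Big)_+^{(N-4)/2}.
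$$
Hence
$$
J(\rho):=\int p_vp_{v'}\,d\gamma=\int_{[-b,b]^2}\frac{F_\rho(s,t)}{f_N(s)f_N(t)}\cdot\frac{(1+as/b)(1+at/b)}{4b^2}\,ds\,dt . \tag{A.7}
$$

For $|s|,|t|\le b$, put $\eta=(1-s^2)(1-t^2)\ge(1-1/N)^2$. Since $s^2-2\rho st+t^2\ge0$,
$$
1-\frac{s^2-2\rho st+t^2}{1-\rho^2}\le1-s^2-t^2+2\rho st\le\eta+2\rho st ,
$$
and the right side is positive. With $y=(N-4)st/\eta$, it follows that
$$
\frac{F_\rho(s,t)}{f_N(s)f_N(t)}\le\frac{(1+2\rho st/\eta)^{(N-4)/2}}{\sqrt\eta\,\sqrt{1-\rho^2}}\le\frac{e^{\rho y}}{(1-1/N)\sqrt{1-\rho^2}} .
$$
We have $|y|\le Nb^2\le1$, so $e^{\rho y}\le1+\rho y+\rho^2$.

The second factor in (A.7) is a probability density. The function $y$ is odd in each variable, so only the term $a^2st/b^2$ of that density contributes to its mean. This mean therefore has absolute value at most $a^2Nb^2\le N^{-1/2}$. Using $|\rho|N^{-1/2}\le(\rho^2+1/N)/2$, we obtain
$$
J(\rho)\le\frac{1+\frac1{2N}+\frac32\rho^2}{(1-1/N)\sqrt{1-\rho^2}}\le(1-1/N)^{-2}(1-\rho^2)^{-2}.
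$$

Finally, $\rho$ has density $f_N$, and $N-4k-1\ge N/2$. Thus
$$
\mathbb E(1-\rho^2)^{-2k}=\frac{\kappa_N}{\kappa_{N-4k}}=\prod_{i=1}^{2k}\frac{N-2i}{N-2i-1}\le\Big(1+\frac2N\Big)^{2k}\le e^{4k/N}.
$$
Together with $(1-1/N)^{-2k}\le e^{4k/N}$, this proves the claim. ∎

### A.3 Appendix III

In this section we condition on the features and on $A$. The vectors $\psi_i=\psi(D_i)$, $1\le i\le m$, are then independent, identically distributed and bounded.

**Proposition A.9.** If $P=Q$, then $\mathbb P(U>z_\alpha V)\le\alpha$.

*Proof.* Each $D_i$ is symmetric and $\psi$ is odd. So $(U,V)$ has the same law as $(U_\epsilon,V)$, where
$$
U_\epsilon=\sum_{i\ne j}\epsilon_i\epsilon_j\langle\psi_i,\psi_j\rangle
$$
and the $\epsilon_i$ are independent uniform signs. Condition on the $\psi_i$. Then $\mathbb EU_\epsilon^2=2V^2$. If $V=0$, the test does not reject.

Otherwise we use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $F$ of degree at most two in independent uniform signs satisfies $\|F\|_q\le(q-1)\|F\|_2$ for all $q\ge2$. With $q=2+\log(1/\alpha)$, Markov's inequality gives
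$$
\mathbb P\big(U_\epsilon>e\sqrt2\,\log(e/\alpha)\,V\big)\le e^{-q}\le\alpha .
$$
The claim follows because $e\sqrt2<4$. ∎

**Proposition A.10.** If $\xi>0$ and $t:=z_\alpha\nu/(m\xi)\le1$, then $\mathbb P(U\le z_\alpha V)\le34t$.

*Proof.* By (3.1), we have $\mathbb E\langle\psi_1,\psi_2\rangle^2=\nu^2$ and $\mathbb E\langle\psi_1,\mathbb E\psi_2\rangle^2\le\nu\xi$. Using the variance formula for U-statistics, we get
$$
\mathbb EU=m(m-1)\xi\ge\tfrac12m^2\xi,\qquad \operatorname{Var}U\le4m^3\nu\xi+2m^2\nu^2,\qquad \mathbb EV^2\le m^2\nu^2 .
$$
If $U\le z_\alpha V$, then $U\le m^2\xi/4$ or $z_\alpha V>m^2\xi/4$. The inequalities of Chebyshev and Markov, together with $z_\alpha\ge4$, give
$$
\mathbb P(U\le z_\alpha V)\le64\,\frac\nu{m\xi}+16(2+z_\alpha^2)\Big(\frac\nu{m\xi}\Big)^2\le16t+18t^2\le34t. \qquad ∎
$$
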